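# Noise Variance Optimization for a Whole Dataset: Differential Privacy from Per-Instance Laplace Noise of Bounded Total Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-instance noise mechanisms give each data instance its own Laplace variance. Their existing guarantee covers one sampled instance of one fixed dataset, with the variances held fixed. We ask how much noise is needed when all $n$ perturbed instances are published and the variances are recomputed whenever the data change. For scalar data, the answer does not grow with $n$. A deterministic rule makes the sorted list of perturbed values $(\epsilon,\delta)$-differentially private with total variance $O(\kappa)$, where $\kappa=\ln(1/\delta)/\epsilon^2$. This is the order that the Gaussian mechanism spends on the sum alone, whereas identical Laplace noise needs $\Omega(n/\ln^2 n)$. The same rule has total absolute noise $O(\kappa\ln^2(n/\kappa))$. We prove that both bounds are optimal among all independent perturbations, with arbitrary data-dependent distributions. In dimension $d$, the rule is optimal for every moment $p\ne d$ of the noise. With smaller parameters, it makes the random sampling query purely $\epsilon$-differentially private, at the optimal total variance $\Theta(1/\epsilon)$ for scalar data.

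## I. Introduction

The simplest way to protect a numerical dataset is to add noise to each instance and publish the results. The output has the format of the input, and linear statistics remain unbiased. We require such a release to satisfy differential privacy (DP) [2], [12].

**Definition 1 ($(\epsilon,\delta)$-DP).** Two random variables are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\epsilon,\delta)$-DP if its outputs are $(\epsilon,\delta)$-close on any two datasets that differ in the value of one instance.

**Limitations of identical noise.** Suppose that $n$ values in $[0,1]$ receive Laplace noise of one common scale. That scale must be at least of order $1/\ln n$, even if the outputs are sorted (Remark 1). A larger dataset therefore brings almost no relief to an individual instance.

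**Per-instance noise.** Ryu, Jang, and Yang [1] let each instance choose its own scale in a noise variance optimization (NVO) game. Their constraint is per-instance DP [3] for the query that returns one random perturbed instance. Their guarantee assumes that every scale is at least $1/\ln(1+(n-1)(e^\epsilon-1))$.

This leaves two gaps. First, an analyst who trains a model needs the whole perturbed dataset. Second, the constraint deletes an instance while freezing all other scales, so it ignores what the choice of scales reveals. For example, give every instance scale 1 or scale 2 according to the parity of the number of values below $1/2$. With frozen scales, a deletion changes the density of one sample by a factor $1+O(1/n)$. With recomputed scales, the density ratio is unbounded.

**In this paper,** we close both gaps by studying the following question:

> ***How little per-instance noise suffices to publish every instance under ordinary DP, when the noise levels are themselves computed from the data?***

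**Challenges.** A bounded total variance leaves almost all instances nearly unperturbed. The few noisy instances must then hide a change at any location, including locations where there are no data. Their selection must also stay hidden. For a lower bound, the difficulty is that a mechanism may answer one change in the data by altering all $n$ noise distributions.

**Contributions.**

- We give the *bucket rule*, which assigns Laplace scales in one pass over the sorted data. It makes the full release $(\epsilon,\delta)$-DP (Theorem 1).
- With smaller buckets, the rule makes the sampling query of [1] purely DP, with scales recomputed. For scalar data, the sum of the squared scales falls from order at least $n/\ln^2(\epsilon n)$ to order $1/\epsilon$ (Theorem 2).
- We prove lower bounds for all independent perturbations (Theorem 3). They match in $n$, $\epsilon$, and $\delta$ for every moment of the noise when $d=1$, and for every moment $p\neq d$ in general.

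## II. Related works

### A. Data-dependent noise

The closest work is [1]. Earlier, Aggarwal [5] chose a separate noise level for each record to obtain a probabilistic form of $k$-anonymity. Neither guarantee is DP. Nissim, Raskhodnikova, and Smith [4] observed that a data-dependent noise level can leak information, and controlled the leak by making the level vary slowly. In our rule a scale may jump, and the other instances hide the jump. Private release of a single sample was studied in [6].

### B. Shuffling

Publishing an unordered collection of reports amplifies privacy [7], [8]. Recent analyses cover Gaussian noise and give sharp asymptotics for fixed randomizers [9]–[11]. In these models, a randomizer cannot consult the other instances' true values. This restriction is costly: for fixed privacy parameters, single-message shuffle protocols estimate a real sum with mean squared error $\Omega(n^{1/3})$ [7]. The same bound therefore applies to the total variance of an unbiased fixed randomizer. As in [1], our curator sees the whole dataset.

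Our privacy proof borrows the blanket and clone decompositions of [7], [8], and ends with the binomial mechanism [12], [13].

### C. Trees and synthetic data

Hierarchical partitions are a standard tool for private synthetic data [14]–[16]. On $[0,1]$, the method of [14] has Wasserstein error $O(\ln^{3/2}(\epsilon n)/(\epsilon n))$. Such methods move the instances jointly, and Theorem 3 shows that independent perturbations cannot match this error. Our subject is the independent model of [1].

The data structure we use is a bucket digital search tree [17]. The averaging over independent counts in our lower bound follows Assouad's method; see [18] for its use in DP.

## III. Preliminary

A dataset is $\mathcal D=(x_1,\dots,x_n)$ with $x_i\in[0,1]^d$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2 (Per-instance mechanism).** A per-instance mechanism assigns to each dataset $n$ distributions on $\mathbb R^d$ and draws $Y_1,\dots,Y_n$ from them independently. Its *full release* is the multiset $\{Y_1,\dots,Y_n\}$. Its *random sampling query* returns $Y_I$ for a uniform index $I$.

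The mechanism is *unbiased* if $\mathbb EY_i=x_i$. It is a *Laplace mechanism* if
$$Y_i=x_i+b_i(\mathcal D)Z_i,$$
where the coordinates of $Z_i$ are independent with density $e^{-|z|}/2$. The scales $b_i$ are not published. Clipping or binning the outputs is post-processing and preserves privacy.

**Noise cost.** For $p>0$, define
$$M_p(\mathcal D)=\sum_{i=1}^n\mathbb E\|Y_i-x_i\|^p .$$
For a Laplace mechanism, $M_2=2d\sum_i b_i^2$ is the total variance.

**Parameters.** We write
$$\kappa=\frac{\ln(1/\delta)}{\epsilon^2},\qquad N=\frac n\kappa,\qquad \gamma=(2e)^{-d}.$$
For the full release we assume
$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon^2/100,\qquad N\ge N_0, \tag{1}$$
where $N_0$ is a sufficiently large constant depending on $d$. The positive constants $c$ and $C$, and those implicit in $\Theta(\cdot)$, depend only on $d$ and $p$.

**Remark 1 (Equal values need unequal scales).** Let $d=1$, and suppose that a Laplace mechanism gives equal values equal scales. Consider the binary datasets with $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$ ones. If all scales on both were at most $1/(2\ln(10n))$, counting the outputs above $1/2$ would recover the number of ones with probability at least $0.95$. This violates DP. Hence, on one of the two datasets, at least $n/3$ instances have a larger scale, and $M_2\ge n/(6\ln^2(10n))$.

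## IV. Noise variance optimization with buckets

The problem is to determine
$$M_p^*=\inf\ \sup_{\mathcal D}M_p(\mathcal D),$$
where the infimum is over per-instance mechanisms whose full release is $(\epsilon,\delta)$-DP.

### A. Preprocessing: A dyadic partition of the domain

A *cell of level $j$* is a product of $d$ intervals of the form $[a2^{-j},(a+1)2^{-j})$, with the last interval closed at 1. We use levels $0,\dots,J$. The root is $[0,1]^d$, and each cell of level $j<J$ has $2^d$ children.

### B. Definitions of buckets, scales, and capacities

**Buckets.** Each cell of level $j<J$ has capacity $k_j$. Cells of level $J$ have unlimited capacity. The root receives all instances. Each cell keeps the lexicographically smallest instances it receives, up to its capacity, and these form its *bucket*. It passes each remaining instance to the child containing it.

**Scales.** An instance kept at level $j$ gets the Laplace scale $b_i=2^{-j}$.

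**Capacities.** For the full release, take
$$J=\left\lceil\frac{\log_2N}{d}\right\rceil,\qquad k_j=w_j\left\lceil\frac{30000\,\kappa}{\gamma}\right\rceil,\qquad w_j=\min\{(j+1)^2,\,(J-j)^2,\,J\}. \tag{2}$$
The weights satisfy $w_0=1$ and $\sum_{j<J}1/w_j\le\pi^2/3+1<5$. We have not optimized the numerical constant.

Two questions remain.

- ***Q1:** Is the rule private, although its scales depend on the data?*
- ***Q2:** Could another rule, or another noise distribution, use less noise?*

### C. Guarantee of DP *(Answer to Q1)*

Define
$$\Gamma_p(N)=\begin{cases}N^{1-p/d},&p<d,\\ \ln^2N,&p=d,\\ 1,&p>d.\end{cases}$$

**Theorem 1 (Full release).** *Under (1), the bucket rule with parameters (2) has an $(\epsilon,\delta)$-DP full release. For every dataset and every $p>0$,*
$$M_p(\mathcal D)\le C\kappa\,\Gamma_p(N).$$

**Theorem 2 (Random sampling query).** *Let $0<\epsilon\le1$ and $n>k:=\lceil4/(\gamma\epsilon)\rceil$. Fix $J$ with $4^J\ge n$, and set every $k_j=k$. Then the random sampling query of the bucket rule is $(\epsilon,0)$-DP. Its outputs are also $(\epsilon,0)$-close when one instance is deleted and all scales are recomputed.*

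*If $d=1$, then $M_2(\mathcal D)\le93/\epsilon$ on every dataset. Conversely, every per-instance mechanism with an $(\epsilon,0)$-DP sampling query has $\sup_{\mathcal D}M_2(\mathcal D)\ge1/(30\epsilon)$.*

**Remark 2 (Intuition of Theorems 1 and 2).** An instance gets a small scale only if every larger cell containing it has a full bucket. Inserting an instance changes at most one bucket per level, by at most one instance. The members of a full bucket can imitate both the old and the new noise of the affected instance. One sample comes from one bucket, so its privacy loss is $O(1/k)$. The full release exposes all levels, and the losses combine to $O\big(\sqrt{\ln(1/\delta)\sum_j1/k_j}\big)$. Appendix A gives the proofs.

### D. Optimality of the noise *(Answer to Q2)*

**Theorem 3 (Lower bounds).** *Under (1), every per-instance mechanism with an $(\epsilon,\delta)$-DP full release has the following properties.*

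*(i) For every integer $t\ge2$ with $t^d\le N/4$, some dataset satisfies*
$$\sum_i\Pr\left[\|Y_i-x_i\|\ge\tfrac1{2t}\right]\ge c\kappa t^d.$$

*(ii) If $d=1$, some dataset has $M_1\ge c\kappa\ln^2N$. If $d=2$, some dataset has $M_2\ge c\kappa\ln N$.*

*(iii) If $d=1$ and the mechanism is unbiased, every dataset is within $2\lceil\kappa\rceil$ replacements of one with $M_2\ge c\kappa$.*

The proof is in Appendix B. Part (i) gives $M_p^*\ge c\kappa t^{d-p}$. Taking $t=2$ or $t=\lfloor(N/4)^{1/d}\rfloor$, and using (ii) when $p=d=1$, we obtain the following.

**Corollary 1.** *Under (1), if $d=1$ or $p\ne d$, then*
$$M_p^*=\Theta\big(\kappa\,\Gamma_p(N)\big).$$
*One Laplace mechanism attains this order for all such $p$ simultaneously.*

**Remark 3 (The role of $\delta$).** A purely DP release is $(\epsilon,\delta)$-DP for every $\delta$. For fixed $\epsilon$ and large $n$, choose $\delta$ so that $\kappa=n/N_0$. Part (i) then forces $M_2=\Omega(n)$ on some dataset. Bounded total variance is thus compatible with pure DP for one sample, but not for the full release.

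## V. Algorithm computing the noise variances

The buckets can be filled one instance at a time. For fixed $d$, this takes $O(n\log n+nJ)$ operations.

**Algorithm 1: Bucket rule**

*Input:* dataset $\mathcal D$, depth $J$, capacities $k_0,\dots,k_{J-1}$.

1. Sort the instances lexicographically, and start with empty buckets.
2. Put each instance $x_i$, in turn, into the largest cell that contains it and is not full. Call its level $j(i)$.
3. Draw $Y_i=x_i+2^{-j(i)}Z_i$ independently.
4. Return the $Y_i$ sorted by their own values. For the sampling query, return one at random.

## VI. Preservation of statistical features

**Noise levels.** Table I collects the optimal orders for the full release. In the scalar case, the total variance is independent of $n$. In comparison, it is $\Omega(n/\ln^2n)$ for identical Laplace noise and $\Omega(n^{1/3})$ for any unbiased fixed randomizer [7].

**Table I.** Optimal noise up to constants.

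| Dimension | Total absolute noise $M_1^*$ | Total squared noise $M_2^*$ |
|---|---|---|
| $d=1$ | $\kappa\ln^2N$ | $\kappa$ |
| $d=2$ | $\kappa N^{1/2}$ | between $\kappa\ln N$ and $\kappa\ln^2N$ |
| $d\ge3$ | $\kappa N^{1-1/d}$ | $\kappa N^{1-2/d}$ |

**Smooth statistics.** Let $f$ have gradient norm at most $L_1$ and Hessian operator norm at most $L_2$. For an unbiased mechanism, $\sum_if(Y_i)$ has variance at most $L_1^2M_2$. By Taylor's theorem, its bias is at most $L_2M_2/2$. Therefore
$$\mathbb E\left|\frac1n\sum_if(Y_i)-\frac1n\sum_if(x_i)\right|\le\frac{L_1\sqrt{M_2}+L_2M_2/2}{n}.$$
For scalar data, the bucket rule gives the mean with error $O(\sqrt\kappa/n)$, as the Gaussian mechanism does. The same release gives every other fixed smooth average with error $O(\kappa/n)$.

**Histograms.** Suppose that scalar instances lie at the midpoints of $K$ equal bins, as in [1]. At most $C\kappa(j+1)^22^j$ instances have level $j$, including at level $J$. Each leaves its bin with probability $e^{-2^j/(2K)}$. Summing over $j$, the expected number of instances that change bins is $O(\kappa K\ln^2(2K))$, regardless of $n$.

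## VII. Conclusion

Per-instance Laplace noise can protect an entire scalar dataset under ordinary DP, with the total variance that the Gaussian mechanism spends on one sum, up to a constant. No independent perturbation improves this order, and the same rule is optimal for every other moment of the noise.

We have not determined $M_p^*$ when $p=d\ge2$. In particular, the bounds on total variance in the plane differ by a factor $\ln N$. The constant in (2) is too large for datasets of the size used in [1], and we report no experiments. The lower bounds require independence given the dataset, so they do not cover scales chosen with shared secret randomness.

## Appendix A. Proof of Theorems 1 and 2

### A. Notations

Equal instances are interchangeable, so we treat datasets and buckets as multisets.

- $\mathcal E$ is a dataset of $n-1$ instances, and $\mathcal E+x$ is that dataset with $x$ added. Both are processed with the same depth and capacities.
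- $\lambda_{y,j}(u)=2^{(j-1)d}\exp(-2^j\|u-y\|_1)$ is the Laplace density with center $y$ and scale $2^{-j}$.
- $\Lambda(\mathcal E)$ is the multiset of densities assigned to $\mathcal E$, written as a formal sum of symbols $[\lambda]$.

In both theorems $n-1\ge k_0$, so the root bucket of $\mathcal E$ is full.

### B. Two lemmas

**Lemma 1 (One insertion).** *There are nested cells $Q_0\supset\dots\supset Q_h$, with $Q_j$ of level $j$ and $1\le h\le J$, and points $y_j\in Q_j$ with $y_0=x$, such that passing from $\mathcal E$ to $\mathcal E+x$ has the following effect. For $j<h$, the bucket of $Q_j$ is full, gains $y_j$, and loses $y_{j+1}$. The bucket of $Q_h$ gains $y_h$. No other bucket changes.*

*Proof.* Suppose that $Q_j$ receives one additional point $y_j$. If it has room, it keeps $y_j$, and we set $h=j$. Otherwise let $y_{j+1}$ be the largest point among its old bucket and $y_j$; possibly $y_{j+1}=y_j$. The cell keeps the others. What it passes down changes only by the addition of $y_{j+1}$, which goes to a child $Q_{j+1}$. Start at the root and repeat. ∎

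**Lemma 2 (Domination).** *If $y$ and $y'$ lie in one cell of level $j$, then pointwise*
$$\lambda_{y,j}\ge\gamma\max\{\lambda_{y',j},\lambda_{y',j+1}\}.$$

*Proof.* Since $\|y-y'\|_1\le d2^{-j}$, we have $\lambda_{y,j}\ge e^{-d}\lambda_{y',j}$. Also $\lambda_{y',j}\ge2^{-d}\lambda_{y',j+1}$. ∎

### C. Proof of Theorem 1

**A reference release.** Let $\mathcal R$ be the full release of $\mathcal E$ together with one independent draw from $\lambda_{0,0}$. Its distribution does not depend on $x$. We show that the release of $\mathcal E+x$ is $(\epsilon/2,2\delta^2)$-close to $\mathcal R$. Applying this to two values of $x$ proves DP, because $2(1+e^{\epsilon/2})\delta^2\le\delta$.

With the chain from Lemma 1, define
$$(\alpha_{-1},\beta_{-1})=(\lambda_{0,0},\lambda_{x,0}),\qquad(\alpha_j,\beta_j)=(\lambda_{y_{j+1},j},\lambda_{y_{j+1},j+1})\quad(0\le j<h).$$
The lemma gives the identity of formal sums
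$$\Lambda(\mathcal E+x)=\Lambda(\mathcal E)+[\lambda_{0,0}]+\sum_{j=-1}^{h-1}\big([\beta_j]-[\alpha_j]\big). \tag{3}$$
Put $k_{-1}=k_0$ and $w_{-1}=1$. In the privacy argument, $j$ ranges over $-1,\dots,h-1$, and $\sum_j1/w_j\le6$.

**Reduction to binomial counts.** For $0\le j<h$, at least $k_j-1$ instances stay in the bucket of $Q_j$. From these choose disjoint *pools*, with pool $j$ of size at least $k_j/4$. Pools $-1$ and $0$ both come from the root. By Lemma 2, the density of each member of pool $j$ can be written as
$$\tfrac\gamma2\alpha_j+\tfrac\gamma2\beta_j+(1-\gamma)\omega,$$
where the remainder density $\omega$ depends on the member.

Generate each member's output by first choosing one of these three components. Let $G$ record which members choose their remainder. Let $T_j$ count the other members of pool $j$, and let $X_j$ count those choosing $\alpha_j$. Given $G$, the $X_j$ are independent $\mathrm{Bin}(T_j,1/2)$ variables.

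For an integer vector $a$, form $\Xi(G,a)$ from $\Lambda(\mathcal E)+[\lambda_{0,0}]$ by removing the densities of all pool members, adding the remainders listed in $G$, and adding
$$\sum_j\big(a_j[\alpha_j]+(T_j-a_j)[\beta_j]\big).$$
Consider the randomized map that draws independently from every density in $\Xi(G,a)$ and returns the multiset of draws. If a total multiplicity is negative, it returns a fixed symbol.

On input $(G,X)$, this map produces $\mathcal R$. By (3), on input $(G,X-\mathbf1)$ it produces the release of $\mathcal E+x$. No total multiplicity is negative in either case, because the pool members have the same densities in both datasets. It therefore suffices to compare $(G,X)$ with $(G,X-\mathbf1)$.

**The privacy loss.** The logarithm of the ratio of their probability mass functions, evaluated at $(G,X)$, is
$$\mathcal L=\sum_j\ln\frac{X_j+1}{T_j-X_j}.$$
Let $\theta=30000\kappa$, so that $\mathbb ET_j\ge\theta w_j/4$. Chernoff's and Hoeffding's inequalities show that
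$$T_j\ge\theta w_j/8\quad\text{and}\quad|X_j-T_j/2|\le T_j/4\qquad\text{for all }j, \tag{4}$$
except with probability at most
$$\sum_j\big(e^{-\theta w_j/32}+2e^{-\theta w_j/64}\big)\le18e^{-\theta/64}\le\delta^2.$$
Here we used $e^{-aw}\le e^{-a}/w$ for $a,w\ge1$.

Fix $G$ satisfying the first part of (4). Then $\rho:=\sum_j1/T_j\le48/\theta$. Let $\psi_j=\ln(X_j/(T_j-X_j))$ when $|X_j-T_j/2|\le T_j/4$, and let $\psi_j=0$ otherwise. On the event (4),
$$\mathcal L\le4\rho+\sum_j\psi_j\le\frac\epsilon4+\sum_j\psi_j.$$

Given $G$, the $\psi_j$ are independent and symmetric. The mean value theorem gives $|\psi_j|\le6|X_j-T_j/2|/T_j$. Hence, for real $s$,
$$\mathbb Ee^{s\psi_j}=\mathbb E\cosh(s\psi_j)\le\mathbb E\cosh\frac{6s(X_j-T_j/2)}{T_j}\le e^{9s^2/(2T_j)}.$$
It follows that
$$\Pr\Big[\sum_j\psi_j>\epsilon/4\ \Big|\ G\Big]\le e^{-\epsilon^2/(288\rho)}\le e^{-\theta\epsilon^2/13824}\le\delta^2.$$

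Thus $\Pr[\mathcal L>\epsilon/2]\le2\delta^2$, which gives one direction of closeness. The map $(G,a)\mapsto(G,T-\mathbf1-a)$ exchanges the two distributions and gives the other.

**The cost.** There are $2^{jd}$ cells of level $j$, so
$$M_p(\mathcal D)\le C\kappa\sum_{j=0}^{J-1}w_j2^{j(d-p)}+Cn2^{-Jp}.$$
The last term is at most $C\kappa N^{1-p/d}$. For the sum, use $w_j\le(j+1)^2$ if $p>d$, use $w_j\le J$ if $p=d$, and use $w_j\le(J-j)^2$ if $p<d$. The sum is then $O(1)$, at most $J^2$, and $O(2^{J(d-p)})$, respectively. ∎

### D. Proof of Theorem 2

**Privacy.** Let $F_{\mathcal E}$ be the pointwise sum of the densities in $\Lambda(\mathcal E)$. Let $F_j$ be the contribution of the bucket of $Q_j$. By Lemma 1,
$$F_{\mathcal E+x}-F_{\mathcal E}=\sum_{j=0}^{h-1}(\lambda_{y_j,j}-\lambda_{y_{j+1},j})+\lambda_{y_h,h}.$$
Put $\eta=1/(\gamma k)\le\epsilon/4$. Summing Lemma 2 over a full bucket shows that $\lambda_{y_j,j}$ and $\lambda_{y_{j+1},j}$ are at most $\eta F_j$, and that $\lambda_{y_h,h}\le\eta F_{h-1}$. Since $\sum_jF_j\le F_{\mathcal E}$,
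$$(1-\eta)F_{\mathcal E}\le F_{\mathcal E+x}\le(1+2\eta)F_{\mathcal E}.$$

The query has density $F_{\mathcal E+x}/n$. A replacement changes it by a factor at most $(1+2\eta)/(1-\eta)\le e^\epsilon$. Since $1/n\le\eta$, its ratio to $F_{\mathcal E}/(n-1)$ lies in $[(1-\eta)^2,1+2\eta]\subset[e^{-\epsilon},e^\epsilon]$.

**The cost.** For $d=1$, we have $k\le8e/\epsilon+1$, and
$$M_2\le2\Big(k\sum_{j\ge0}2^{-j}+n4^{-J}\Big)\le4k+2\le93/\epsilon.$$

**The converse.** Let $V=\sup_{\mathcal D}M_2(\mathcal D)$ and $m=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Compare the all-zero dataset with the one in which $m$ zeros become ones. By Markov's inequality, the query is at least $1/2$ with probability at most $4V/n$ on the first, and at least $(m-4V)/n$ on the second. Applying DP $m$ times gives $m-4V\le4eV$. Hence $V\ge1/(30\epsilon)$. ∎

## Appendix B. Proof of Theorem 3

### A. Notations

Let $\ell=\frac14\ln(1/\delta)$. By (1), $\ell\ge1$, and $\ell/\epsilon^2=\kappa/4$. For a bounded random variable $S$, define
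$$q_S(u)=\inf\{y:\Pr[S>y]\le e^{-u}\},\qquad\Psi(S)=\frac1\ell\int_\ell^{2\ell}q_S(u)\,du.$$
Thus $\Psi$ is an average of upper quantiles. We show that it stays near the mean, while privacy forces it to move slowly.

### B. Two lemmas

**Lemma 3 (Averaged quantiles).** *There is an absolute constant $C_0$ such that $\sigma(v)=C_0\sqrt{v\ell}+\ell/100$ has the following property. Let $S$ be a sum of independent $[0,1]$-valued variables with $\operatorname{Var}S\le v$. Then*
$$|\Psi(S)-\mathbb ES|\le\sigma(v). \tag{5}$$
*If a bounded variable $S'$ is $(\epsilon,\delta)$-close to $S$, then*
$$\Psi(S')-\Psi(S)\le\frac{4\epsilon}{\ell}\,\sigma(v). \tag{6}$$

*Proof.* For $0<s\le400$, Bennett's bound on the moment generating function gives
$$\ln\mathbb Ee^{s(S-\mathbb ES)}\le v(e^s-1-s)\le e^{400}vs^2/2.$$
Markov's inequality with $s=\min\{400,\sqrt{u/v}\}$ yields
$$q_S(u)-\mathbb ES\le u/400+(1+e^{400}/2)\sqrt{uv}.$$
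For $u\ge1$, Chebyshev's inequality gives $q_S(u)\ge\mathbb ES-\sqrt{2v}$. Hence, for a suitable $C_0$,
$$|q_S(u)-\mathbb ES|\le\sigma(v)\qquad(\ell\le u\le4\ell). \tag{7}$$
This proves (5).

For $u\le2\ell$, assumption (1) gives $\delta\le\sqrt\delta\,\epsilon/2\le e^{-u}(1-e^{-\epsilon})$. Therefore
$$\Pr[S'>q_S(u+2\epsilon)]\le e^{-u-\epsilon}+\delta\le e^{-u},$$
so $q_{S'}(u)\le q_S(u+2\epsilon)$. Integrating,
$$\Psi(S')-\Psi(S)\le\frac1\ell\left(\int_{2\ell}^{2\ell+2\epsilon}q_S-\int_\ell^{\ell+2\epsilon}q_S\right).$$
Both intervals lie in $[\ell,4\ell]$, so (7) gives (6). ∎

**A family of datasets.** Choose $s$ distinct nonzero points of $[0,1]^d$, called *sites*, and an integer $m\ge\kappa$ with $2ms\le n$. Reserve $2m$ instances for each site $z$. Place the first $c_z$ of them at $z$ and the rest at the origin, where $c_z\in\{0,\dots,2m-1\}$. Fix all unreserved instances. Varying the counts gives a finite family of datasets.

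For each site choose a measurable test $g_z:\mathbb R^d\to[0,1]$ with $g_z(z)=1$ and $g_z(0)=0$. Define
$$S_z=\sum_ig_z(Y_i),\qquad a_z=\Big|\mathbb ES_z-\sum_ig_z(x_i)\Big|,\qquad v_z=\operatorname{Var}S_z.$$
Let $a$ and $v$ be the maxima over the family of $\frac1s\sum_za_z$ and $\frac1s\sum_zv_z$.

**Lemma 4 (Bias or variance).** *If the full release is $(\epsilon,\delta)$-DP, then $a>m/8$ or $v>c_0\kappa$, where $c_0=(200C_0)^{-2}$.*

*Proof.* Fix $z$ and all other counts, and regard $a_z$ and $v_z$ as functions of $c_z$. Increasing $c_z$ by one replaces one instance and increases $\sum_ig_z(x_i)$ by one. Since $S_z$ is a function of the release, (6) applies to each such step.

For $0\le b<m$, go from $c_z=b$ to $c_z=b+m$. Using (5) at both ends and (6) along the way gives
$$m\le\sum_{b'\in\{b,\,b+m\}}\big[a_z(b')+\sigma(v_z(b'))\big]+\frac{4\epsilon}\ell\sum_{b'=0}^{2m-1}\sigma(v_z(b')).$$
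Average over $b$, the other counts, and $z$. Since $\sigma$ is increasing and concave,
$$m\le2a+2\sigma(v)+\frac{8m\epsilon}\ell\,\sigma(v).$$

If $v\le c_0\kappa$, then $\sigma(v)\le\ell/(50\epsilon)$. Also $\ell/\epsilon\le m/4$. If in addition $a\le m/8$, the right side is at most $(0.25+0.01+0.16)m$, a contradiction. ∎

### C. Proof

**Part (i): Indicator tests.** Use the nonzero points of $\{0,1/t,\dots,(t-1)/t\}^d$ as sites, so $s=t^d-1$. Take $m=\lceil\kappa\rceil$, and put the unreserved instances at the origin. Then $2ms\le4\kappa t^d\le n$. Let $g_z$ be the indicator of the open ball of radius $1/(2t)$ around $z$.

If $\|Y_i-x_i\|<1/(2t)$, then $g_z(Y_i)=g_z(x_i)$ for every $z$. Otherwise the two differ for at most two sites. Let $P$ be the maximum over the family of $\sum_i\Pr[\|Y_i-x_i\|\ge1/(2t)]$. Then $a,v\le2P/s$, and Lemma 4 gives $P\ge c\kappa t^d$.

**Part (ii): Logarithmic tests.** Let $d\in\{1,2\}$, and set
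$$t=\big\lfloor(\sqrt N/4)^{1/d}\big\rfloor,\qquad r=\frac1{2t},\qquad m=\lceil\sqrt{n\kappa}\rceil.$$
Use the $s=t^d$ sites $\{1/2+ir:0\le i<t\}^d$. Then $m\ge\kappa$ and $2ms\le n$. Define
$$g_z(y)=\frac{\ln(1/(2R_z(y)))}{\ln t},$$
where $R_z(y)$ is $\|y-z\|$ clipped to $[r,1/2]$. These tests take values in $[0,1]$, with $g_z(z)=1$ and $g_z(0)=0$.

Fix $x,y\in\mathbb R^d$, and put $\xi=\|x-y\|$ and $\rho_z=\max\{r,\min(\|x-z\|,\|y-z\|)\}$. Then
$$|g_z(y)-g_z(x)|\le\frac{\ln(1+\xi/\rho_z)}{\ln t}.$$
For $\rho\ge r$, at most $2(2\rho/r+1)^d\le(12\rho)^ds$ sites have $\rho_z\le\rho$. So the $i$-th smallest $\rho_z$ is at least $(i/s)^{1/d}/12$. For $d=1$, this gives
$$\frac1s\sum_z\ln^2(1+\xi/\rho_z)\le\int_0^\infty\ln^2(1+12\xi/w)\,dw\le C\xi.$$
For $d=2$, it gives
$$\frac1s\sum_z\ln^2(1+\xi/\rho_z)\le144\,\xi^2\sum_{i=1}^s\frac1i\le C\xi^2\ln t.$$

Let $M$ be the maximum of $M_d$ over the family. For every dataset in the family, we have shown that
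$$\frac1s\sum_z\sum_i\mathbb E\big(g_z(Y_i)-g_z(x_i)\big)^2\le W:=\frac{CM}{(\ln t)^{3-d}}.$$
Independence gives $v\le W$, and the Cauchy–Schwarz inequality gives $a\le\sqrt{nW}$. Either alternative in Lemma 4 therefore implies $W\ge\min\{1/64,c_0\}\kappa$. Since $\ln t\ge c\ln N$, we conclude that $M\ge c\kappa(\ln N)^{3-d}$.

**Part (iii): One smooth test.** Use the single site $z=1$ with $m=\lceil\kappa\rceil$. Leave the unreserved instances as they are in the given dataset. Take $g(y)=\sin^2(\pi y/2)$, so that $|g'|\le\pi/2$ and $|g''|\le\pi^2/2$.

Let $M$ be the maximum of $M_2$ over the family. Unbiasedness and Taylor's theorem give $a\le\pi^2M/4$. The Lipschitz bound gives $v\le\pi^2M/4$. By Lemma 4, $M\ge c\kappa$. Every dataset in the family differs from the given one in at most $2m$ instances. ∎
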